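# A Short Soundness Proof for Zonotopic Tubes on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A planned trajectory can be certified by a tube that contains all tracking errors caused by bounded disturbances. Huang, Xie, Zhang, Zeng and Alanwar compute such tubes with zonotopes for group-affine systems on $SO(3)$, $SE(2)$ and $SE_q(3)$ under dynamic inversion control. Their main theorem states that, on the horizon that their algorithm completes, the tracking error exists and stays in the tube for all measurable disturbances in a given box. We prove this theorem from two short lemmas. One $2\times2$ matrix bounds the remainder of the inverse right Jacobian on all the groups. Clipping the state replaces Schauder's fixed-point theorem. One integral identity bounds the error between the time steps. The proof covers the unchanged algorithm, and it shows that the margin between the time steps can be reduced. It also covers their hybrid coordinates without a measurable selection theorem.

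## 1 Introduction

A vehicle that follows a reference under disturbances does not stay exactly on it. A tube bounds the resulting tracking error at all times, so obstacle avoidance can be checked before the vehicle moves. This check relies on a soundness theorem, which states that no admissible disturbance drives the error out of the tube.

Huang et al. [1, Theorem 1] prove such a theorem for a zonotope algorithm in Lie algebra coordinates. Their proof has three stages. The first bounds the remainder of the inverse right Jacobian, with a separate calculation for each type of group. The second confines the error to a box during a time step, using equicontinuity and Schauder's theorem. The third encloses the error at the end of the step and inside it. Inside the step, it splits the solution into a free response and two convolution integrals and estimates each of them.

We shorten all three stages. For the remainder, we take norms before we take powers, which removes the noncommuting products and reduces the difference between the groups to one scalar. For the box, we solve an equation with a clipped state and observe that the clipping never acts. Inside the step, we use that the distance of a curve from its chord is a multiple of the difference of two mean velocities.

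### 1.1 Related Work

The algorithm and the theorem are due to Huang et al. [1], whose proof is the only earlier one that we know. We keep their expansion of the inverse right Jacobian and their midpoint estimate at the end of a step. We assume none of their lemmas.

Girard [2] propagates zonotopes through linear systems, and Althoff et al. [3] treat nonlinear terms as additional inputs. These works and Le Guernic and Girard [4] cover a time step by enlarging the convex hull of the sets at its ends. A priori enclosures come from validated integration [5]. Barrau and Bonnabel [6] prove the log-linear property of group-affine systems. Lin et al. [7] add inputs and design the dynamic inversion controller. Barfoot [8] gives the Jacobian series.

Our tools are classical. Bounding a block matrix by the norms of its blocks goes back at least to Ostrowski [9]. Functions of triangular matrices are expressed by divided differences [10]. Clipping is the truncation device of the method of lower and upper solutions [11]. Our chord identity is an integral form of the error of linear interpolation. What we add is the use of these tools to shorten the soundness proof.

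### 1.2 Contributions

- A self-contained proof of [1, Theorem 1] for the same groups, disturbances and algorithm (Lemmas 1 and 2, Theorem 1).
- A margin between the time steps that is never larger than the one in [1].
- The extension to hybrid coordinates, for both the box input and the ball input of [1], from the same two lemmas (Corollary 1).

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

The symbols $|\cdot|$ and $\le$ act entrywise on vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{Box}(v)=\{x:|x|\le v\}$ for $v\ge0$, $\oplus$ for the Minkowski sum, and $\langle c,G\rangle=\{c+G\beta:|\beta|\le\mathbf 1\}$ for a zonotope. The $j$-th entry of $y$ is $y^{(j)}$, and $e_j$ is the $j$-th unit vector.

### 2.2 Preliminaries

Let $\mathcal G$ be $SE(2)$ or $SE_q(3)$, the group of spatial rotations with $q$ translation vectors, where $SE_0(3)=SO(3)$. We identify its Lie algebra with $\mathbb R^n$ by the usual map $y\mapsto y^\wedge$. The rotation part of $y$ is $y_\phi$, and $y_\nu$ stands for any one of its translational parts. With the planar quarter turn $S$, the Lie bracket $\mathrm{ad}_\xi y$ has the parts

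$$
\begin{array}{lll}
SE_q(3):&(\mathrm{ad}_\xi y)_\phi=\xi_\phi\times y_\phi,&(\mathrm{ad}_\xi y)_\nu=\xi_\nu\times y_\phi+\xi_\phi\times y_\nu,\\
SE(2):&(\mathrm{ad}_\xi y)_\phi=0,&(\mathrm{ad}_\xi y)_\nu=-y_\phi S\xi_\nu+\xi_\phi Sy_\nu .
\end{array}\tag{1}
$$

Let $\theta=\|\xi_\phi\|$. The map $\mathrm{Exp}(\xi)=\exp(\xi^\wedge)$ is a diffeomorphism from $\{\theta<\pi\}$ onto its image, with inverse $\mathrm{Log}$. The right Jacobian $J_r(\xi)=\sum_{k\ge0}(-\mathrm{ad}_\xi)^k/(k+1)!$ satisfies $\frac{d}{dt}\mathrm{Exp}(\xi)=\mathrm{Exp}(\xi)(J_r(\xi)\dot\xi)^\wedge$. For $\theta<2\pi$, it has the smooth inverse [8]

$$
J_r^{-1}(\xi)=I+\tfrac12\mathrm{ad}_\xi+\sum_{m\ge1}(-1)^{m+1}\kappa_m\,\mathrm{ad}_\xi^{2m},\tag{2}
$$

where the numbers $\kappa_m>0$ are the coefficients of the cotangent series

$$
\kappa(z)=1-\tfrac z2\cot\tfrac z2=\sum_{m\ge1}\kappa_mz^{2m},\qquad|z|<2\pi .
$$

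Solutions of differential equations are absolutely continuous. We use the Picard–Lindelöf theorem with measurable time dependence [12, Appendix C]. It states that a bounded right-hand side on $[0,h]\times\mathbb R^n$, measurable in $t$ and Lipschitz in $x$ uniformly in $t$, has a solution on $[0,h]$ from every initial value. For uniqueness, the Lipschitz condition need only hold locally.

### 2.3 Problem Formulation

The reference $\bar X$ and the vehicle $X$ evolve in $\mathcal G$ on $[0,T]$ by

$$
\dot{\bar X}=f_t(\bar X),\qquad\dot X=f_t(X)+X\bigl(B(u+w)\bigr)^\wedge .\tag{3}
$$

The field $f_t$ is group-affine, that is, $f_t(XY)=f_t(X)Y+Xf_t(Y)-Xf_t(I)Y$. The tracking error is $\xi=\mathrm{Log}(\bar X^{-1}X)$, and it starts in a zonotope $\mathcal X_0$. The dynamic inversion controller with gain $K$ chooses $u$ so that $Bu=J_r(\xi)K\xi$. A disturbance is a measurable function $w$ with $|w|\le\sigma$, so $Bw$ lies in $\mathcal W=\langle0,B\,\mathrm{diag}(\sigma)\rangle$. The time steps are $t_k=kh$ with $h=T/N$.

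**Problem 1.** Show that the tracking error exists on every step that the algorithm of [1] completes, and that it lies in the sets computed for that step.

## 3 Method

We write the closed loop as a linear equation with a disturbance term. Lemma 1 bounds the nonlinear part of this term on a box. Lemma 2 encloses one step of a linear equation with a bounded nonlinear term and does not involve the group. The theorem follows by induction over the steps.

### 3.1 Closed-Loop Error Dynamics

By the group-affine identity, the vehicle equation in (3) is equivalent to

$$
\dot Y=f_t(Y)-f_t(I)Y+Y\bigl(B(u+w)\bigr)^\wedge,\qquad Y=\bar X^{-1}X .
$$

The log-linear property [6, Theorem 2], in differential form, provides a matrix $A(t)$ with

$$
f_t(\mathrm{Exp}\,\xi)-f_t(I)\,\mathrm{Exp}\,\xi=\mathrm{Exp}(\xi)\bigl(J_r(\xi)A(t)\xi\bigr)^\wedge .
$$

Hence, on $\{\theta<\pi\}$, the curve $X=\bar X\,\mathrm{Exp}(\xi)$ solves the closed loop if and only if

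$$
\dot\xi=\bigl(A(t)+K\bigr)\xi+J_r^{-1}(\xi)Bw .\tag{4}
$$

This is the model of [1, 7]. As the algorithm presupposes, $A(t)$ is measurable and bounded.

### 3.2 Bounds on the Nonlinear Terms

The algorithm uses two bounds on $\mathrm{Box}(R)$. The bilinear bound is $\bar\Lambda R$, where $\bar\Lambda=\frac12\sum_j\sigma^{(j)}|\mathrm{ad}_{Be_j}|$. For the remainder bound, put

$$
s=|B|\sigma,\qquad\vartheta=\|R_\phi\|,\qquad
\alpha=\begin{cases}\vartheta&\text{on }SE_q(3),\\0&\text{on }SE(2),\end{cases}
$$

and let $\kappa[\alpha,\vartheta]$ be the divided difference of $\kappa$. It equals $\kappa'(\vartheta)$ on $SE_q(3)$ and $\kappa(\vartheta)/\vartheta$ on $SE(2)$, and it vanishes at $\vartheta=0$. The entries of the remainder bound $\bar\tau(R)$ of [1] are

$$
\kappa(\alpha)\|s_\phi\|\ \text{ in the part }\phi,\qquad
\kappa[\alpha,\vartheta]\,\|R_\nu\|\|s_\phi\|+\kappa(\vartheta)\|s_\nu\|\ \text{ in the part }\nu .\tag{5}
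$$

**Lemma 1 (Nonlinear terms).** *If $\|R_\phi\|<\pi$, $|\xi|\le R$ and $|w|\le\sigma$, then*

$$
\bigl|J_r^{-1}(\xi)Bw-Bw\bigr|\le\bar\Lambda R+\bar\tau(R).
$$

*Proof.* We apply (2) to $Bw$ and majorize $\mathrm{ad}_\xi$ by a $2\times2$ matrix. The first-order term $\frac12\mathrm{ad}_\xi Bw=-\frac12\sum_jw^{(j)}\mathrm{ad}_{Be_j}\xi$ is bounded by $\bar\Lambda R$. Let $\tau$ be the sum of the higher-order terms. Fix a translational part and write $[y]=(\|y_\phi\|,\|y_\nu\|)^\top$, taking this part to be zero on $SO(3)$. By (1),

$$
[\mathrm{ad}_\xi y]\le M[y],\qquad M=\begin{bmatrix}\alpha&0\\ \|R_\nu\|&\vartheta\end{bmatrix}.
$$

Since $M\ge0$, $\kappa_m>0$ and $[Bw]\le[s]$, iterating and summing gives

$$
[\tau]\le\sum_{m\ge1}\kappa_mM^{2m}[s]
=\begin{bmatrix}\kappa(\alpha)&0\\ \kappa[\alpha,\vartheta]\,\|R_\nu\|&\kappa(\vartheta)\end{bmatrix}[s].
$$

The equality holds because the lower left entry of $M^p$ is $\|R_\nu\|\sum_{l=0}^{p-1}\alpha^l\vartheta^{p-1-l}$, and this sum is the divided difference of $z^p$. The two rows are the numbers in (5), so $|\tau|\le\bar\tau(R)$. ∎

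### 3.3 Tube Computation

For a constant matrix $A$ and vectors $r,\bar\delta\ge0$, define

$$
\begin{aligned}
E&=e^{|A|h},&\varepsilon&=hE\bar\delta+\tfrac{h^2}4|A|E|B|\sigma,\\
\bar f&=|B|\sigma+\bar\delta,\qquad&\varepsilon^\circ&=\tfrac{h^2}8|A|E\bigl(|A|r+\bar f\bigr)+\tfrac h2\bar f .
\end{aligned}\tag{6}
$$

**Lemma 2 (One step).** *Let $g:[0,h]\times\mathrm{Box}(R)\to\mathcal W\oplus\mathrm{Box}(\bar\delta)$ be measurable in $t$ and Lipschitz in $x$ uniformly in $t$. Let $|x_0|\le r$ and*

$$
r+h\bigl(|A|R+\bar f\bigr)\le R .\tag{7}
$$

*Then $\dot x=Ax+g(t,x)$, $x(0)=x_0$, has a solution on $[0,h]$ with values in $\mathrm{Box}(R)$. It satisfies*

$$
x(h)-e^{Ah}x_0\in he^{Ah/2}\mathcal W\oplus\mathrm{Box}(\varepsilon),\tag{8}
$$

$$
|x(\lambda h)-(1-\lambda)x_0-\lambda x(h)|\le\varepsilon^\circ\qquad(0\le\lambda\le1).\tag{9}
$$

*Proof.* We construct the solution by clipping and then estimate it by variation of constants. Note that $|g|\le\bar f$, and that $|e^{At}|\le e^{|A|t}\le E$ on $[0,h]$ by the exponential series.

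*Existence.* Let $P(x)=\max(-R,\min(x,R))$ entrywise. The right-hand side of $\dot x=AP(x)+g(t,P(x))$ is Lipschitz on all of $\mathbb R^n$ and bounded by $|A|R+\bar f$. Its solution from $x_0$ therefore exists on $[0,h]$, and $|x|\le R$ by (7). Thus $P(x)=x$ along it, so it solves the original equation. With $g(s)=g(s,x(s))$,

$$
x(t)=e^{At}x_0+\int_0^te^{A(t-s)}g(s)\,ds .\tag{10}
$$

*End of the step.* The derivative of $e^{At}$ is bounded by $|A|E$, so $|e^{A(h-s)}-e^{Ah/2}|\le|s-\frac h2|\,|A|E$. Therefore

$$
e^{A(h-s)}g(s)\in e^{Ah/2}\mathcal W\oplus\mathrm{Box}\bigl(E\bar\delta+|s-\tfrac h2|\,|A|E|B|\sigma\bigr).
$$

The half-widths integrate to $\varepsilon$ over $[0,h]$. Applying any linear functional and integrating shows that the integral in (10) at $t=h$ satisfies every supporting inequality of the compact convex set in (8). This proves (8).

*Inside the step.* By (10),

$$
|\dot x(t)|\le|A|e^{|A|t}r+\int_0^t|A|e^{|A|s}\bar f\,ds+\bar f=e^{|A|t}\bigl(|A|r+\bar f\bigr)\le V,
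$$

where $V=E(|A|r+\bar f)$. Hence $\dot x=Ax+g$ satisfies $|\dot x(a)-\dot x(b)|\le|a-b|\,|A|V+2\bar f$. For $t=\lambda h$, the vector in (9) equals

$$
(1-\lambda)\bigl(x(t)-x_0\bigr)-\lambda\bigl(x(h)-x(t)\bigr)
=h\lambda(1-\lambda)\int_0^1\bigl(\dot x(t-\zeta t)-\dot x(t+\zeta(h-t))\bigr)\,d\zeta .
$$

The two arguments of $\dot x$ differ by $\zeta h$, and $\lambda(1-\lambda)\le\frac14$. The vector is thus bounded by $\frac h4\bigl(\frac h2|A|V+2\bar f\bigr)=\varepsilon^\circ$. ∎

We now restate the algorithm. In [1], line 2 searches for $R_k$ by an inflated Picard iteration. Only the acceptance test matters for soundness, so we allow any search.

**Algorithm 1 (Tube computation [1]).** Start from $\hat{\mathcal R}_0=\mathcal X_0$. For $k=0,\dots,N-1$, with $\hat{\mathcal R}_k=\langle c_k,G_k\rangle$:

1. Set $r_k=|c_k|+|G_k|\mathbf 1$ and $A_k=A(t_k+h/2)+K$. Choose $D_k$ with $|A(t)-A(t_k+h/2)|\le D_k$ on $[t_k,t_{k+1}]$.
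2. Search for $R_k\ge0$ such that $\theta<\pi$ on $\mathrm{Box}(R_k)$ and (7) holds for $A_k$, $r_k$, $R_k$ and $\bar\delta_k=D_kR_k+\bar\Lambda R_k+\bar\tau(R_k)$. Stop if the search fails.
3. Compute $E_k$, $\bar f_k$ and $\varepsilon_k$ by (6), and set
$$
\varepsilon_{[k]}=\tfrac{h^2}8|A_k|^2E_kr_k+\bigl(\tfrac h2I+\tfrac{h^2}4|A_k|\bigr)E_k\bar f_k .
$$
4. Let $\hat{\mathcal R}_{k+1}$ be the zonotope $e^{A_kh}\hat{\mathcal R}_k\oplus he^{A_kh/2}\mathcal W\oplus\mathrm{Box}(\varepsilon_k)$, or a zonotope with fewer generators that contains it.
5. Set $\hat{\mathcal R}_{[k]}=\mathrm{conv}(\hat{\mathcal R}_k\cup\hat{\mathcal R}_{k+1})\oplus\mathrm{Box}(\varepsilon_{[k]})$.

Let $N_{\mathrm c}$ be the number of completed steps, and let $\varepsilon_k^\circ$ be the value of $\varepsilon^\circ$ in step $k$.

**Theorem 1 (Soundness).** *In the setting of Section 2.3, for each initial tracking error in $\mathcal X_0$ and each measurable $w$ with $|w|\le\sigma$, the tracking error exists on $[0,t_{N_{\mathrm c}}]$ and has $\theta<\pi$ there. For $0\le k<N_{\mathrm c}$,*

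$$
\xi(t_{k+1})\in\hat{\mathcal R}_{k+1}\qquad\text{and}\qquad\xi(t)\in\hat{\mathcal R}_{[k]}\quad\text{for all }t\in[t_k,t_{k+1}].
$$

*The same holds if line 5 uses $\varepsilon_k^\circ$ in place of $\varepsilon_{[k]}$.*

*Proof.* We use induction, starting from $\xi(0)\in\hat{\mathcal R}_0$. Let $k<N_{\mathrm c}$, and suppose that the error exists up to $t_k$ with $\xi(t_k)\in\hat{\mathcal R}_k$. Then $|\xi(t_k)|\le r_k$. On the step, (4) reads $\dot\xi=A_k\xi+g(t,\xi)$ with

$$
g(t,\xi)=\bigl(A(t)-A(t_k+h/2)\bigr)\xi+J_r^{-1}(\xi)Bw(t).
$$

On $\mathrm{Box}(R_k)$, this function is Lipschitz in $\xi$ uniformly in $t$, because $J_r^{-1}$ is smooth. By Lemma 1, it takes values in $\mathcal W\oplus\mathrm{Box}(\bar\delta_k)$. Lemma 2 gives a solution on the whole step inside $\mathrm{Box}(R_k)$, where $\theta<\pi$. By uniqueness for (4), it is the continuation of the tracking error. Now (8) gives $\xi(t_{k+1})\in\hat{\mathcal R}_{k+1}$, and (9) gives

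$$
\xi(t)\in\mathrm{conv}(\hat{\mathcal R}_k\cup\hat{\mathcal R}_{k+1})\oplus\mathrm{Box}(\varepsilon_k^\circ).
$$

This set lies in $\hat{\mathcal R}_{[k]}$, since

$$
\varepsilon_{[k]}-\varepsilon_k^\circ=\tfrac h2(E_k-I)\bar f_k+\tfrac{h^2}8|A_k|E_k\bar f_k\ge0 .\tag{11}
$$

∎

This solves Problem 1.

### 3.4 Hybrid Coordinates

Huang et al. also apply their theorem to a vehicle on $SE_2(3)$ whose position has no input. We check that the same proof covers this application. The attitude $Q$, velocity $v$ and position $p$ obey

$$
\dot Q=Q(\bar\omega+u_\omega+w_\omega)^\wedge,\qquad\dot v=Q(\bar a+u_a+w_a)+\gamma,\qquad\dot p=v,
$$

with gravity $\gamma$, smooth reference inputs $\bar\omega$ and $\bar a$, and measurable disturbances $|w_\omega|\le\sigma_\omega\mathbf 1$ and $|w_a|\le\sigma_a\mathbf 1$. The reference has $u=w=0$. The coordinates $x=(\phi,\nu,\rho)$ and the feedback of [1] are

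$$
\phi=\mathrm{Log}(\bar Q^\top Q),\qquad\nu=\bar Q^\top(v-\bar v),\qquad\rho=\bar Q^\top(p-\bar p),
$$

$$
u_\omega=J_r(\phi)(Kx)_\omega,\qquad
u_a=\mathrm{Exp}(\phi)^\top\bigl((Kx)_a-(\mathrm{Exp}(\phi)-I)\bar a-\bar a^\wedge\phi\bigr).
$$

Differentiating $\bar Q^\top Q$ gives $J_r(\phi)\dot\phi=(I-\mathrm{Exp}(-\phi))\bar\omega+u_\omega+w_\omega$, where $I-\mathrm{Exp}(-\phi)=J_r(\phi)\phi^\wedge$. Differentiating $\nu$ and $\rho$ as well and inserting the feedback, we obtain

$$
\begin{aligned}
\dot\phi&=-\bar\omega^\wedge\phi+(Kx)_\omega+J_r^{-1}(\phi)w_\omega,\\
\dot\nu&=-\bar\omega^\wedge\nu-\bar a^\wedge\phi+(Kx)_a+\mathrm{Exp}(\phi)w_a,\\
\dot\rho&=-\bar\omega^\wedge\rho+\nu .
\end{aligned}\tag{12}
$$

In Algorithm 1, the linear part of (12) replaces $A(t)+K$, and a vector $b=(b_\phi,b_\nu,0)$ replaces $\bar\Lambda R+\bar\tau(R)$. Here $b_\phi$ is the bound of Lemma 1 on $SO(3)$ for $J_r^{-1}(\phi)w_\omega-w_\omega$. There are two choices for $b_\nu$ and for $\mathcal W$, whose generator matrix is $B\,\mathrm{diag}(\sigma)$.

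- The *box input* has $\mathcal W=\mathrm{Box}(\sigma_\omega\mathbf 1)\times\mathrm{Box}(\sigma_a\mathbf 1)\times\{0\}$ and any $b_\nu\ge(|R_\phi^\wedge|+\frac12|R_\phi^\wedge|^2)\sigma_a\mathbf 1$. The choice in [1] exceeds this lower bound by $(1-\frac{\sin\vartheta}\vartheta)|R_\phi^\wedge|\sigma_a\mathbf 1$.
- The *ball input* has $\mathcal W=\mathrm{Box}(\sigma_\omega\mathbf 1)\times\langle0,G_b\rangle\times\{0\}$ and $b_\nu=0$, where $\langle0,G_b\rangle$ contains the ball of radius $\sqrt3\,\sigma_a$ about the origin.

**Corollary 1 (Hybrid coordinates).** *The conclusions of Theorem 1 hold for (12) if each step uses one of the two inputs. The choice may change between steps.*

*Proof.* The disturbance term in (12) is smooth in $x$ for $\|\phi\|<\pi$. The proof of Theorem 1 therefore applies once this term lies in $\mathcal W\oplus\mathrm{Box}(b)$ for $|x|\le R$. Lemma 1 covers the attitude row. For the box input, Rodrigues' formula gives

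$$
|\mathrm{Exp}(\phi)-I|=\Bigl|\tfrac{\sin\theta}\theta\phi^\wedge+\tfrac{1-\cos\theta}{\theta^2}(\phi^\wedge)^2\Bigr|\le|R_\phi^\wedge|+\tfrac12|R_\phi^\wedge|^2 .
$$

For the ball input, $\|\mathrm{Exp}(\phi)w_a\|=\|w_a\|\le\sqrt3\,\sigma_a$. ∎

## 4 Comparison

Table 1 lists what each proof uses for soundness. Huang et al. also show that their remainder bound is attained. That statement is not part of the soundness theorem, so we neither reprove it nor count it.

**Table 1.** Ingredients of the two proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Remainder on a box | Three cases, two inductions for powers of the adjoint, then monotonicity of the bounds | One $2\times2$ majorant, formed directly on the box |
| Existence in the box | Carathéodory's theorem, the Picard operator, equicontinuity and Schauder's theorem | Picard–Lindelöf for the clipped equation |
| End of the step | Midpoint estimate | The same estimate |
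| Inside the step | Interpolation bound for $e^{At}$, a three-term decomposition and bounds on two convolution integrals | One velocity bound and one identity |
| Ball input | Measurable selection theorem | Pointwise inclusion |

The shorter argument also loses less. The saving (11) is of second order in $h$, and it does not change the zonotopes at the time steps. The first-order term of $\varepsilon^\circ$ cannot be lowered in Lemma 2. In one dimension with $A=0$, the input that equals $\bar f$ on the first half of the step and $-\bar f$ on the second half attains (9) at $\lambda=\frac12$.

## 5 Conclusion

We proved the soundness theorem of Huang et al. for $SO(3)$, $SE(2)$ and $SE_q(3)$ on the horizon that their algorithm completes. The group enters the estimates only through a triangular $2\times2$ matrix. The rest is one lemma about a linear equation with a bounded Lipschitz term. The same two lemmas cover the hybrid coordinates and justify a margin between the time steps that is at most the original one.
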